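# Open-loop Stackelberg linear-quadratic games with a cheap follower of any uniform order: full asymptotics and growth of the leader's cost under rank conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite horizon linear-quadratic Stackelberg game with smooth coefficients is studied in open-loop controls. The follower's control carries the small weight $\varepsilon^2$. Glizer and Turetsky found a first-order asymptotic solution when this control reaches the follower's state cost after one integration, assuming that a reduced boundary-value problem is uniquely solvable. We allow any number $k$ of integrations, the same for all components of the control, and make no solvability assumption. We impose two rank conditions, which are automatic for $k=1$ and for time-invariant games with a scalar follower's control. The solution is expanded to every order in $\tau=\varepsilon^{2/(k+m+p)}$, where $m$ and $p$ are explicit integers with $m+p\le k$. The leader's optimal cost either converges with error $O(\tau)$, or grows like a positive multiple of $\tau^{1-2j}$ with $1\le j\le p$. An $\varepsilon$-free chain of subspaces determines which case occurs for each initial state.

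**Keywords:** Stackelberg differential game, cheap control, singular arc, boundary layer, peaking, suboptimal control

## 1 Introduction

This paper deals with a leader–follower differential game in which the follower's control is cheap: it enters both cost functionals with a small factor $\varepsilon^2$.

For a single decision maker, cheap control is classical. If the control reaches the penalized state after $k$ integrations, the solution has boundary layers of width $\varepsilon^{1/k}$ (O'Malley and Jameson [5]; see also [6]). Unpenalized state components can become large in these layers, an effect known as peaking [7]. Guerra and Sarychev [8] stratified the boundary data of a singular problem by the growth rate of minimizing controls. For zero-sum cheap control games we refer to [4], and to [3] for a recent result with a semi-definite cost of the fast state. A Stackelberg game with a cheap leader is treated in [2].

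The closest work is that of Glizer and Turetsky [1]. They treat a cheap follower with $k=1$ (their assumption (A4)), and they suppose that a reduced boundary-value problem is uniquely solvable (their assumption (A7)). They approximate the leader's control within $O(\varepsilon^2)$, and the follower's control and both optimal costs within $O(\varepsilon)$.

For $k>1$ the leader may have to pay for the peaks produced by the follower, and may act to prevent them. We have found no earlier analysis of this situation. For smooth coefficients, and under the rank conditions of Section 2.2, we prove the following.

- The solution has a uniform expansion of every order. Its truncations are suboptimal to any prescribed power of $\varepsilon$, also against the follower's exact response (Theorem 1).
- The layers have width $\tau=\varepsilon^{2/(k+m+p)}$. If $m+p<k$, they are thinner than the classical ones, and no layer of width $\varepsilon^{1/k}$ appears.
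- For every initial state, we find either the limit of the leader's optimal cost or its exact order of growth (Theorem 2).

For $k=1$, our only requirement beyond those of [1] is more smoothness. We also show that (A7) always holds, with no extra smoothness (Remark 3).

The coordinates we use are a variant of the Byrnes–Isidori form (see [9]), and the formal solutions come from the Boundary Functions Method [10]. The operator treatment of the leader's problem goes back to [12].

Section 2 states the problem, and Section 3 gives solvability conditions with an a priori estimate. Section 4 solves the resulting boundary-value problem asymptotically. The main results are in Section 5, examples in Section 6, and conclusions in Section 7.

We use the following notation.

1. $|\cdot|$ is the Euclidean norm, and ${\rm col}$ forms a block column.
2. $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,t_f)$. Also, $\|\cdot\|_\infty$ is the uniform norm, and $\|z\|_D^2=\langle Dz,z\rangle$.
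3. The span of a family of matrices is the span of their columns.
4. $C$ denotes positive constants independent of $\varepsilon$. Estimates are asserted for all sufficiently small $\varepsilon>0$.

## 2 Problem statement

### 2.1 Game formulation

The state $z\in\mathbb R^n$ obeys
$$\dot z=A(t)z+B_{\rm u}(t)u+B_{\rm v}(t)v,\qquad t\in[0,t_f],\qquad z(0)=z_0. \tag{1}$$
The leader chooses $u\in L^2(0,t_f;\mathbb R^r)$, and the follower then chooses $v\in L^2(0,t_f;\mathbb R^s)$. Their costs are
$$J_{\rm u}(u,v)=\tfrac12\big(\|z\|_{D_{\rm u}}^2+\|u\|^2+\varepsilon^2\|v\|_{G_{\rm uv}}^2\big), \tag{2}$$
$$J_{\rm v}(u,v)=\tfrac12\big(\|z\|_{D_{\rm v}}^2+\varepsilon^2\|v\|^2+\|u\|_{G_{\rm vu}}^2\big). \tag{3}$$
The follower's response $v^0[u]$ minimizes $J_{\rm v}(u,\cdot)$. The open-loop Stackelberg solution [11] consists of the minimizer $u^*$ of $J_{\rm u}(u,v^0[u])$ and of $v^*=v^0[u^*]$. Its trajectory is $z^*$, and its costs are $J_{\rm u}^*$, $J_{\rm v}^*$. The solution turns out to be smooth, so it is also the solution in the class of continuous controls used in [1].

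### 2.2 Assumptions and indices of the game

Put $B_0=B_{\rm v}$ and $B_{i+1}=AB_i-\dot B_i$. Throughout the paper, we assume:

**(H1)** All coefficients are $C^\infty$ on $[0,t_f]$. The matrices $D_{\rm u},D_{\rm v},G_{\rm uv},G_{\rm vu}$ are symmetric positive semi-definite.

**(H2)** For some $k\ge1$, we have $D_{\rm v}B_i\equiv0$ for $0\le i<k-1$, and $W=B_{k-1}^TD_{\rm v}B_{k-1}$ is positive definite on $[0,t_f]$.

We join the follower's costate $\lambda$ to the state. With $X={\rm col}(z,\lambda)$, consider the $\varepsilon$-free system
$$\dot X=\mathcal AX+\mathcal Uu+\mathcal B_0v,\qquad q=\mathcal C_0X, \tag{4}$$
$$\mathcal A=\begin{pmatrix}A&0\\-D_{\rm v}&-A^T\end{pmatrix},\quad \mathcal U={\rm col}(B_{\rm u},0),\quad \mathcal B_0={\rm col}(B_{\rm v},0),\quad \mathcal C_0=(0,B_{\rm v}^T).$$
Define $\mathsf LP=\mathcal AP-\dot P$, $\mathcal B_i=\mathsf L^i\mathcal B_0$ and $\mathcal C_{i+1}=\mathcal C_i\mathcal A+\dot{\mathcal C}_i$. By (H2) and induction,
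$$\mathcal B_i={\rm col}(B_i,0),\qquad \mathcal C_i=(-1)^i(0,B_i^T),\qquad i<k. \tag{5}$$

We introduce two more indices.

- $m$ is the largest integer in $[1,k]$ such that $D_{\rm u}B_i\equiv0$ for all $i<m-1$.
- $p$ is the largest integer in $[0,k-m]$ such that $\mathcal C_i\mathcal U\equiv0$ for all $i<k+p-1$.

Up to these caps, $m$ counts the integrations from $v$ to the leader's state cost, and $k+p$ counts those from $u$ to $q$. By (5), $p=0$ exactly when $m=k$. Set
$$\nu=k+p,\qquad \ell=k+m+p\le2k,\qquad \beta=\mathcal C_{\nu-1}\mathcal U,\qquad \tau=\varepsilon^{2/\ell}. \tag{6}$$
The two rank conditions are the following.

**(H3)** If $m<k$, then $B_{m-1}^TD_{\rm u}B_{m-1}$ is positive definite on $[0,t_f]$.

**(H4)** If $\ell<2k$, then $\beta$ has rank $s$ on $[0,t_f]$.

**Remark 1.** Assumption (A4) of [1] is (H2) with $k=1$. In that case $m=1$, $p=0$, $\tau=\varepsilon$, and (H3), (H4) are void. For $k\le2$ we always have $\ell=2k$.

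If the coefficients are constant and $s=1$, then (H3) and (H4) follow from the maximality of $m$ and $p$. Moreover, (H2) then fails only if $D_{\rm v}A^iB_{\rm v}=0$ for all $i$, in which case the follower always plays $v=0$. So every other time-invariant game with $s=1$ is covered.

### 2.3 Objectives

Our aims are:

(i) to expand $(u^*,v^*)$ to an arbitrary order;

(ii) to obtain suboptimal controls of arbitrary accuracy;

(iii) to decide for each $z_0$ whether $J_{\rm u}^*$ stays bounded, and to find its limit or its order of growth.

## 3 Solvability conditions of the game (1)–(3)

The follower's problem is strongly convex. Its solution is $v=-\varepsilon^{-2}q$, where $X$ solves
$$\dot X=\mathcal HX+\mathcal Uu,\qquad \mathcal H=\mathcal A-\varepsilon^{-2}\mathcal B_0\mathcal C_0, \tag{7}$$
with $z(0)=z_0$, $\lambda(t_f)=0$. Comparison with $v=0$ shows that the response satisfies
$$\|z\|_{D_{\rm v}}+\varepsilon\|v\|\le C(|z_0|+\|u\|). \tag{8}$$
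Along (7) we have $2J_{\rm u}=\|u\|^2+\|X\|_{\mathcal Q}^2$, where $\mathcal Q={\rm diag}(D_{\rm u},\varepsilon^{-2}B_{\rm v}G_{\rm uv}B_{\rm v}^T)$.

With $\Lambda={\rm col}(\lambda_{\rm u},\mu)$, consider the boundary-value problem
$$\begin{gathered}\dot X=\mathcal HX-\mathcal U\mathcal U^T\Lambda+f,\qquad \dot\Lambda=-\mathcal QX-\mathcal H^T\Lambda+g,\\ \big(z(0),\lambda(t_f),\mu(0),\lambda_{\rm u}(t_f)\big)=\mathbf d.\end{gathered} \tag{9}$$

**Proposition 1.** *For every $\varepsilon>0$, $f,g\in L^2$ and $\mathbf d\in\mathbb R^{4n}$, the problem (9) has a unique solution. It satisfies*
$$\|X\|_\infty+\|\Lambda\|_\infty\le C\varepsilon^{-16}(\|f\|+\|g\|+|\mathbf d|). \tag{10}$$
*The game has the unique solution $u^*=-\mathcal U^T\Lambda$, $v^*=-\varepsilon^{-2}q$, obtained from (9) with $f=g=0$ and $\mathbf d=(z_0,0,0,0)$.*

*Proof.* Let $\dot X=\mathcal HX+f$ with $z(0)=\lambda(t_f)=0$. Integrating the derivative of $\lambda^Tz$ gives
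$$E^2:=\|z\|_{D_{\rm v}}^2+\varepsilon^{-2}\|q\|^2\le\|X\|\,\|f\|.$$
Gronwall's inequality gives $\|X\|_\infty\le C(\varepsilon^{-1}E+\|f\|)$. Hence $\|X\|_\infty\le C\varepsilon^{-2}\|f\|$. This linear problem is therefore uniquely solvable, and its solution operator $\mathsf G$ on $L^2$ has norm at most $C\varepsilon^{-2}$.

The problem $-\dot\Lambda=\mathcal H^T\Lambda+h$, $\mu(0)=\lambda_{\rm u}(t_f)=0$ has the same form in the variable ${\rm col}(\mu,-\lambda_{\rm u})$. Integration by parts shows that its solution is $\mathsf G^*h$.

For $\mathbf d=0$, put $u=-\mathcal U^T\Lambda$. Then (9) is equivalent to $X=\mathsf G(\mathcal Uu+f)$, $\Lambda=\mathsf G^*(\mathcal QX-g)$ and
$$(I+\mathcal U^T\mathsf G^*\mathcal Q\mathsf G\,\mathcal U)u=-\mathcal U^T\mathsf G^*(\mathcal Q\mathsf Gf-g).$$
The operator on the left is self-adjoint and at least $I$. So the solution exists and is unique. For $\|f\|+\|g\|\le1$, the $L^2$ norms of $u$, $X$, $\Lambda$ are $O(\varepsilon^{-6})$, $O(\varepsilon^{-8})$, $O(\varepsilon^{-12})$. Passing to uniform norms by the differential equations costs a factor $\varepsilon^{-2}$. Removing a nonzero $\mathbf d$ by subtracting a constant function costs another. This proves (10).

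Finally, $u\mapsto J_{\rm u}(u,v^0[u])$ is strongly convex with gradient $u+\mathcal U^T\mathsf G^*\mathcal QX$. This gives the last assertion. ∎

**Remark 2.** In [1, equation (19)], the lower block of $\mathcal Q$ is printed with the factor $\varepsilon^{2}$. Substituting $v=-\varepsilon^{-2}q$ into (2) gives $\varepsilon^{-2}$, which we use. The reduced problem of [1] is unaffected, but for $G_{\rm uv}\ne0$ other terms of our expansion may differ from those in [1].

**Remark 3.** The proof of unique solvability uses only continuity of the coefficients, $D_{\rm v}\ge0$ and $\mathcal Q\ge0$. In the notation of [1], the reduced problem (38), (35) of that paper is (9) with $\varepsilon=1$, with $(A,B_{\rm u},B_{\rm v},D_{\rm v})$ replaced by $(A_1,B_{\rm u,1},A_2D_{\rm v,2}^{-1/2},D_{\rm v,1})$, and with
$$\mathcal Q=P^TD_{\rm u}P,\qquad P={\rm diag}(I,-D_{\rm v,2}^{-1}A_2^T).$$
Thus (A7) follows from the other assumptions of [1].

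## 4 Asymptotic solution of the boundary-value problem (9)

In this section we assume (H1), (H2) and, only if $\ell<2k$, also (H3), (H4).

### 4.1 Transformation of the problem

For every smooth matrix function $P$,
$$\tfrac{d}{dt}(\mathcal C_iP)=\mathcal C_{i+1}P-\mathcal C_i\mathsf LP. \tag{11}$$
So if the products $\mathcal C_i\mathcal B_j$ vanish for $i+j=h-1$, they all coincide for $i+j=h$. By (5) they vanish for $i,j<k$, and $\mathcal C_{k-1}\mathcal B_k=(-1)^kW$. Induction on $h$ yields
$$\mathcal C_i\mathcal B_j=0\quad(i+j<2k-1),\qquad \mathcal C_i\mathcal B_j=(-1)^kW\quad(i+j=2k-1). \tag{12}$$
In particular, $\kappa:=\mathcal C_{\nu-1}\mathcal B_m$ equals $(-1)^kW$ if $\ell=2k$, and $0$ otherwise. The matrix $(\kappa,\beta)$ has the right inverse
$$\Pi={\rm col}(\kappa^{-1},0)\ \text{ if }\ell=2k,\qquad \Pi={\rm col}\big(0,\beta^T(\beta\beta^T)^{-1}\big)\ \text{ if }\ell<2k.$$
Put $\mathcal P_0=(\mathcal B_m,\mathcal U)\Pi$ and $\mathcal P_j=\mathsf L^j\mathcal P_0$.

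**Lemma 1.** *There is a smooth $2n\times(2n-\ell s)$ matrix $\mathcal L(t)$ such that*
$$X=\sum_{j=0}^{m-1}\mathcal B_jb_j+\sum_{j=0}^{\nu-1}\mathcal P_jc_j+\mathcal L\eta \tag{13}$$
*is an invertible change of variables, and*
$$\mathcal C_iX=c_{\nu-1-i}+\sum_{j\ge\nu-i}\mathcal C_i\mathcal P_jc_j\quad(i<\nu);\qquad\text{in particular, } q=c_{\nu-1}. \tag{14}$$
*With $\omega={\rm col}(b_{m-1},u)$, the system (4) becomes*
$$\dot c_0=(\kappa,\beta)\omega+\alpha\eta+\gamma_0q,\qquad \dot c_j=c_{j-1}+\gamma_jq\quad(0<j<\nu), \tag{15}$$
$$\dot b_0=v+\theta_0,\qquad \dot b_j=b_{j-1}+\theta_j\quad(0<j<m), \tag{16}$$
$$\dot\eta=R_1\eta+R_2\omega+R_3q,\qquad R_2\Pi=0. \tag{17}$$
*The $\theta_j$ are linear in $(\eta,\omega,q)$. All coefficients are smooth and independent of $\varepsilon$.*

*Proof.* By (12) and the definition of $p$, the matrices $\mathcal C_0,\dots,\mathcal C_{\nu-2}$ annihilate $(\mathcal B_m,\mathcal U)$. Also, $\mathcal C_{\nu-1}\mathcal P_0=I$. By (11), $\mathcal C_i\mathcal P_j$ is $0$ for $i+j<\nu-1$ and $I$ for $i+j=\nu-1$. Hence the columns of $\mathcal P_0,\dots,\mathcal P_{\nu-1}$ form a basis of a complement to $\mathcal K(t)=\bigcap_{i<\nu}\ker\mathcal C_i(t)$.

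By (12), the columns of $\mathcal B_0,\dots,\mathcal B_{m-1}$ are independent and lie in $\mathcal K(t)$. Let $\mathcal L$ complete them smoothly to a basis of $\mathcal K(t)$. This gives (13) and (14).

Substituting (13) into (4), and writing $b_{-1}=v$, $c_{-1}=0$, we obtain
$$\sum_j\mathcal B_j(\dot b_j-b_{j-1})+\sum_j\mathcal P_j(\dot c_j-c_{j-1})+\mathcal L\dot\eta=(\mathcal B_m,\mathcal U)\omega+(\mathsf L\mathcal L)\eta+\mathcal P_\nu q.$$
By (11), $\mathcal C_0,\dots,\mathcal C_{\nu-2}$ also annihilate $\mathsf L\mathcal L$. So, by (14), the first two terms on the right have no $\mathcal P_j$-component for $j\ge1$, and their $\mathcal P_0$-component is found by applying $\mathcal C_{\nu-1}$. Comparing components gives (15)–(17). The equality $R_2\Pi=0$ holds because $\mathcal P_0$ has no $\mathcal L$-component. ∎

Now impose $v=-\varepsilon^{-2}q$, and define $x={\rm col}(x_1,\dots,x_\ell)$ by
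$$c_j=\tau^{j+1}x_{j+1},\qquad b_j=-\tau^{j+1-m}x_{\nu+j+1}. \tag{18}$$
Since $\varepsilon^2=\tau^\ell$, we have $v=-\tau^{-m}x_\nu$. Also, $b_{m-1}=-x_\ell$. The system (7) takes the form
$$\dot\eta=\rho_0,\qquad \tau\dot x=Fx+\mathbf e(\beta u+\alpha\eta)+\tau\rho_1, \tag{19}$$
where
$$Fx={\rm col}(-\kappa x_\ell,x_1,\dots,x_{\ell-1}),\qquad \mathbf e={\rm col}(I_s,0,\dots,0).$$
The terms $\rho_0,\rho_1$ are linear in $(\eta,x,u)$ with *regular* coefficients, meaning smooth in $t$ and polynomial in $\tau$.

Put $w={\rm col}(\eta,x)$, $X=\mathcal Tw$ and $\mathcal E={\rm diag}(I,\tau I_{\ell s})$, and write (19) as $\mathcal E\dot w=\mathbf Aw+\mathbf Bu$. The matrix $\mathbf Q=\mathcal T^T\mathcal Q\mathcal T$ is regular. Indeed, $D_{\rm u}z$ does not involve $b_0,\dots,b_{m-2}$, and
$$\varepsilon^{2}v^TG_{\rm uv}v=\tau^{\nu-m}x_\nu^TG_{\rm uv}x_\nu,\qquad \nu\ge m.$$
With $\mathcal T^T\Lambda=\mathcal E\psi$, the homogeneous equations in (9) become
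$$\mathcal E\dot w=\mathbf Aw-\mathbf B\mathbf B^T\psi,\qquad \mathcal E\dot\psi=-\mathbf Qw-\mathbf A^T\psi. \tag{20}$$
This system for $Y={\rm col}(w,\psi)$ has regular coefficients, $4n-2\ell s$ slow variables and $2\ell s$ fast variables. At $\tau=0$, the matrix of the fast variables in the fast equations is
$$\Phi(t)=\begin{pmatrix}F&-\mathbf e\beta\beta^T\mathbf e^T\\-Q_0&-F^T\end{pmatrix},\qquad x^TQ_0x\ge x_\ell^TB_{m-1}^TD_{\rm u}B_{m-1}x_\ell .$$

**Lemma 2.** *For each $t$, the matrix $\Phi(t)$ has $\ell s$ eigenvalues with negative real part and $\ell s$ with positive real part.*

*Proof.* The matrix is Hamiltonian, so it suffices to exclude eigenvalues ${\rm i}\sigma$ with real $\sigma$. Let $\Phi\,{\rm col}(x,\zeta)={\rm i}\sigma\,{\rm col}(x,\zeta)$. Pairing the first row with $\zeta$ and the second with $x$ gives $x^*Q_0x+|\beta^T\zeta_1|^2=0$. Therefore
$$Q_0x=0,\qquad \beta^T\zeta_1=0,\qquad Fx={\rm i}\sigma x,\qquad F^T\zeta=-{\rm i}\sigma\zeta.$$
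If $\ell=2k$, the equation $Fx={\rm i}\sigma x$ implies $(\sigma^{2k}I+W)x_\ell=0$, and hence $x=0$. So $F$ has no imaginary eigenvalue, and $\zeta=0$ too.

If $\ell<2k$, then $F$ is a nilpotent shift. Only $\sigma=0$ is possible, and only the blocks $x_\ell$ and $\zeta_1$ can be nonzero. They vanish by (H3) and (H4). ∎

### 4.2 Formal solutions

By a *boundary function* we mean a real function of $\xi\ge0$ that is a finite sum of terms $a\xi^je^{-\sigma\xi}$ with ${\rm Re}\,\sigma>0$. We say that $y(t,\tau)$ has a *composite expansion* if there are an integer $i_0$, smooth functions $\bar y_i$ (the outer terms) and boundary functions $y_i^0,y_i^f$, all independent of $\tau$, such that the sums
$$[y]_N=\sum_{i=i_0}^N\tau^i\Big(\bar y_i(t)+y_i^0(t/\tau)+y_i^f\big((t_f-t)/\tau\big)\Big) \tag{21}$$
satisfy $\|y-[y]_N\|_\infty=O(\tau^{N+1})$ for every $N$. We use two elementary facts.

**O1.** If $i$ is the lowest order with a nonzero term, then $\|y\|_\infty\ge\tau^i/C$ and $\|y\|\ge\tau^{i+1/2}/C$. To see this, look at a fixed interior interval if $\bar y_i\ne0$, and at an end interval of length $\tau$ otherwise. In particular, the terms are unique.

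**O2.** Multiplication by a smooth function of $t$, or by a function of $\tau$ meromorphic at $0$, preserves composite expansions. The integral of a product of two such expansions has an asymptotic Laurent expansion in $\tau$. Both facts follow from Taylor's formula at the endpoints.

We construct $4n$ formal power series solutions of (20), ignoring the boundary conditions.

*Outer solutions.* Substitute $\sum_{i\ge0}\tau^i\bar Y_i(t)$. Since $\Phi$ is invertible, at each order the fast equations express the fast part of $\bar Y_i$ through its slow part and earlier terms. The slow part then solves a linear differential equation. Let its initial value run over a basis for $i=0$, and be zero for $i>0$. This gives $4n-2\ell s$ solutions.

*Left layer solutions.* Substitute $\sum_{i\ge0}\tau^iY_i^0(\xi)$ with $\xi=t/\tau$, and expand the coefficients at $t=0$. For $Y_0^0$ take the slow part $0$ and the fast part $e^{\Phi(0)\xi}a$, where $a$ runs over a basis of the stable subspace of $\Phi(0)$.

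At each higher order, the derivative of the slow part is a known boundary function, and we integrate it from $+\infty$. The fast part solves $y'=\Phi(0)y+h$, where $h$ is a known boundary function. The method of undetermined coefficients gives a solution that is a boundary function, and we fix one. This gives $\ell s$ solutions.

*Right layer solutions.* The same procedure, with $\xi=(t_f-t)/\tau$ and the unstable subspace of $\Phi(t_f)$, gives $\ell s$ more.

### 4.3 Justification

The estimate (10) forces the boundary conditions for these formal solutions to be solvable. This is why no condition like (A7) is needed.

**Lemma 3.** *The solution $Y$ of (20) that corresponds to $\mathbf d=(z_0,0,0,0)$ has a composite expansion. Its outer series solves (20) formally.*

*Proof.* The map $(X,\Lambda)\mapsto Y$ and its inverse are smooth in $t$ and are Laurent polynomials in $\tau$. By (10), there is an integer $K$ such that every smooth function $\tilde Y$ satisfies
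$$\|\tilde Y\|_\infty\le C\tau^{-K}\big(\|{\rm res}\,\tilde Y\|_\infty+|\mathbf d(\tilde Y)|\big). \tag{22}$$
Here ${\rm res}\,\tilde Y$ is the residual in (20), and $\mathbf d(\tilde Y)$ is the boundary vector in (9).

Fix $M>2K$. Let $\mathbf Y$ be the square matrix whose columns are the formal solutions truncated after order $M$. For $a\in\mathbb R^{4n}$,
$$\|{\rm res}\,\mathbf Ya\|_\infty\le C\tau^M|a|,\qquad |\mathbf d(\mathbf Ya)-\mathbf M(\tau)a|\le C\tau^M|a|,\qquad \|\mathbf Ya\|_\infty\ge|a|/C.$$
Here $\mathbf M(\tau)$ is the Laurent polynomial matrix obtained by discarding each layer at the opposite endpoint. The third inequality follows by evaluating the leading terms first at $t_f/2$, and then at $0$ and $t_f$.

Now (22) gives $|a|\le C\tau^{-K}(\tau^M|a|+|\mathbf Ma|)$. Hence $\mathbf M$ is invertible for small $\tau$, and $|\mathbf M^{-1}|\le C\tau^{-K}$. The vector $a(\tau)=\mathbf M^{-1}\mathbf d$ is rational in $\tau$, with a pole of order at most $K$ at $0$. Applying (22) to $Y-\mathbf Ya$ gives
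$$\|Y-\mathbf Ya(\tau)\|_\infty\le C\tau^{M-2K}.$$
Expanding $a(\tau)$, we get a sum of the form (21) with this accuracy. By O1, its terms of order below $M-2K$ do not change when $M$ is increased. Since $M$ is arbitrary, $Y$ has a composite expansion. Its outer series agrees, to any order, with a combination of formal outer solutions. ∎

## 5 Main results

### 5.1 Expansion of the solution and suboptimal controls

Let $\mathsf K$ be the operator $v\mapsto D_{\rm v}^{1/2}z$ on $L^2$, where $z$ solves (1) with $z_0=0$ and $u=0$.

**Theorem 1.** *Assume (H1), (H2) and, if $\ell<2k$, also (H3), (H4). Then, for every $z_0$, the functions $u^*$, $v^*$, $z^*$ have composite expansions in $\tau=\varepsilon^{2/(k+m+p)}$. The costs $J_{\rm u}^*$, $J_{\rm v}^*$ have asymptotic Laurent expansions in $\tau$. For every $N\ge0$, the controls $u_N=[u^*]_N$ and $v_N=[v^*]_N$ satisfy*
$$\|u^*-u_N\|_\infty+\|v^*-v_N\|_\infty\le C\tau^{N+1}, \tag{23}$$
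$$\Big|\sqrt{J_i(u_N,v_N)}-\sqrt{J_i^*}\Big|\le C\tau^{N+1},\qquad i={\rm u},{\rm v}, \tag{24}$$
$$0\le J_{\rm u}(u_N,v^0[u_N])-J_{\rm u}^*\le C\tau^{2N+2-\ell}, \tag{25}$$
$$0\le J_{\rm v}(u_N,v_N)-J_{\rm v}(u_N,v^0[u_N])\le C\tau^{2N+2}. \tag{26}$$

*Proof.* The expansions and (23) follow from Proposition 1, Lemma 3 and O2. Each $\sqrt{J_i}$ is a seminorm of $(z,u,v)$, bounded uniformly in $\varepsilon$, and (1) does not contain $\varepsilon$. So (23) implies (24).

Put $h=u_N-u^*$, and let $v_h$ be the response to $h$ for $z_0=0$. Since $u^*$ minimizes a quadratic functional, the difference in (25) equals $J_{\rm u}(h,v_h)$ computed with $z_0=0$. By (8), this is at most $C\varepsilon^{-2}\|h\|^2$, which proves (25).

The difference in (26) equals $\frac12(\|\mathsf Ke\|^2+\varepsilon^2\|e\|^2)$ with $e=(v_N-v^*)-v_h$. By (8), $\|\mathsf Kv_h\|+\varepsilon\|v_h\|\le C\|h\|$. This proves (26). ∎

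**Remark 4.** For $k=1$, the accuracies $O(\varepsilon^2)$ and $O(\varepsilon)$ of [1] are those of $u_1$ and $v_0$. For $k\le2$, Theorem 1 needs only (H1) and (H2).

### 5.2 Limit or growth of the leader's cost

In this subsection we assume (H1)–(H4).

A *singular arc* is a smooth solution $(X,u,v)$ of (4) with $q\equiv0$. By (15), all $c_j$ vanish on it. For $0\le j\le p$, define the spaces of jumps
$$\mathcal I_j(t)={\rm span}\{\mathcal B_i(t):i<m\}+{\rm span}\{\mathcal P_i(t):i<j\}.$$
For $X_0,X_f\in\mathbb R^{2n}$, let $\partial(X_0,X_f)$ consist of the $z$-part of $X_0$ and the $\lambda$-part of $X_f$. Write $\partial X=\partial(X(0),X(t_f))$. Let $\mathcal S$ be the space of the vectors $\partial X$ of all singular arcs, and put
$$\mathcal W_j=\mathcal S+\partial\big(\mathcal I_j(0)\times\mathcal I_j(t_f)\big),\qquad V_j=\{z_0:(z_0,0)\in\mathcal W_j\}.$$
These linear spaces increase with $j$ and do not depend on $\varepsilon$.

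The *reduced problem* is to minimize $\frac12(\|z\|_{D_{\rm u}}^2+\|u\|^2)$ over the singular arcs with
$$z(0)-z_0\in{\rm span}\{B_i(0):i<m\},\qquad \lambda(t_f)=0. \tag{27}$$
By (5), it is feasible exactly when $z_0\in V_0$.

The next two lemmas give the lower bounds on $J_{\rm u}^*$, and the third gives the upper bounds.

**Lemma 4.** *(a) Let $D=D_{\rm v}$ if $m=k$, and $D=D_{\rm u}+D_{\rm v}$ otherwise. Every solution of (4) with $\lambda(t_f)=0$ satisfies*
$$\|c\|_\infty+\|\eta\|_\infty+\|b_{m-1}\|+\|z\|_{D_{\rm u}}\le C\big(|z(0)|+\|u\|+\|z\|_D\big).$$

*(b) Let $h=\ell$, or let $\ell=2k$ and $h=\nu$. Every solution of (19) satisfies*
$$\|x\|+\tau^{1/2}\|x\|_\infty\le C(\|x_h\|+\|\eta\|+\|u\|).$$

*Proof.* (a) The costate equation gives $\|\lambda\|_\infty\le C\|z\|_{D_{\rm v}}$, which bounds $X(0)$. We have $DB_i=0$ for $i<m-1$, and $B_{m-1}^TDB_{m-1}>0$. Hence, pointwise,
$$|b_{m-1}|\le C\big((z^TDz)^{1/2}+|c|+|\eta|\big).$$
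Gronwall's inequality for (15) and (17) now bounds $c$, $\eta$ and $b_{m-1}$. The vector $D_{\rm u}z$ depends only on these variables.

(b) For fixed $t_0$, the system $x'=F(t_0)x$ is observable from $x_h$. Indeed, successive derivatives of $x_h$ give $x_{h-1},\dots,x_1$, and then $-\kappa x_\ell,-\kappa x_{\ell-1},\dots$, where $\kappa$ is invertible if $\ell=2k$. The observability Gramian on $[0,1]$ is thus positive definite, uniformly in $t_0$.

On $\Delta=[t_0,t_0+\tau]$, write (19) as $\tau\dot x=F(t_0)x+f$ with $|f|\le C(\tau|x|+|\eta|+|u|)$. Rescaling time gives
$$\tau\sup_\Delta|x|^2\le C\int_\Delta\big(|x_h|^2+|f|^2\big)dt.$$
The contribution of $\tau|x|$ is absorbed by the left side. It remains to cover $[0,t_f]$ by such intervals with bounded overlap. ∎

**Lemma 5.** *For every smooth solution of (4) there is a singular arc $X^\circ$ with*
$$\eta^\circ(t_f)=\eta(t_f),\qquad |\eta^\circ(0)-\eta(0)|\le C\|q\|.$$
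*Consequently,*
$${\rm dist}(\partial X,\mathcal W_j)\le C\sum_{i=j}^{\nu-1}\|c_i\|_\infty,\qquad 0\le j\le p. \tag{28}$$
*Moreover, $V_p=\mathbb R^n$.*

*Proof.* Solve $\dot\eta^\circ=R_1\eta^\circ+R_2\omega$ backward from $\eta(t_f)$. The estimate for $\eta^\circ(0)$ follows from (17). Put
$$c^\circ=0,\qquad \omega^\circ=\omega-\Pi\big((\kappa,\beta)\omega+\alpha\eta^\circ\big).$$
Since $(\kappa,\beta)\Pi=I$ and $R_2\Pi=0$, these functions satisfy (15) and (17). The equations (16) then define $b_{m-2}^\circ,\dots,b_0^\circ,v^\circ$ by successive differentiation. This is the required arc. The inequality (28) follows from (13) and $q=c_{\nu-1}$.

Now take any $z_0$, with $u=0$ and the follower's response. By (8), $\|q\|\le C\varepsilon$, and $\lambda$ is bounded in $H^1$. By (5), $q^{(i)}=\mathcal C_iX=(-1)^iB_i^T\lambda$ for $i<k$. So $q$ is bounded in $H^k$, and by compact embedding it tends to $0$ in $C^{k-1}$. By (14), $c_p,\dots,c_{\nu-1}$ tend to $0$ uniformly. Thus (28) gives $(z_0,0)\in\mathcal W_p$. ∎

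For $d\in\mathbb R^{2n}$, let $\mathcal N(d)$ be the minimum of $(\|u\|^2+\|X\|_{\mathcal Q}^2)^{1/2}$ over the solutions $(X,u)$ of (7) with $\partial X=d$. This is a finite seminorm that depends on $\varepsilon$. Taking $u=0$ and using (8), we get
$$\sqrt{2J_{\rm u}^*}=\mathcal N(z_0,0)\le C\varepsilon^{-1}|z_0|. \tag{29}$$

**Lemma 6.** *(a) For every singular arc $(X^\circ,u^\circ,v^\circ)$,*
$$\limsup_{\varepsilon\to0}\mathcal N(\partial X^\circ)^2\le\|z^\circ\|_{D_{\rm u}}^2+\|u^\circ\|^2.$$

*(b) For $0\le j\le p$ and $\iota\in\mathcal I_j(0)\times\mathcal I_j(t_f)$, we have $\mathcal N(\partial\iota)\le C\tau^{1/2-j}|\iota|$.*

*Proof.* (a) We first check that $\mathsf K$ is injective. If $\mathsf Kv=0$, then $X={\rm col}(z,0)$ solves (4) with $u=0$, $q=0$ and $X(0)=0$. Differentiating $q$ a total of $2k$ times and using (12) gives $\mathcal C_{2k}X+(-1)^kWv=0$. Hence $X$ solves a homogeneous linear equation, so $X=0$ and $v=0$.

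Let $X$ solve (7) with $u=u^\circ$ and $\partial X=\partial X^\circ$. Subtracting the equations for $X^\circ$ gives $-\varepsilon^2v=q=\mathsf K^*\mathsf K(v-v^\circ)$. As in Tikhonov regularization, the spectral theorem shows that
$$v-v^\circ=-\varepsilon^2(\mathsf K^*\mathsf K+\varepsilon^2)^{-1}v^\circ\to0\quad\text{in }L^2.$$
Then $z\to z^\circ$ uniformly and $\varepsilon\|v\|\to0$. This proves (a). Applying (a) to a basis of $\mathcal S$, we also get $\mathcal N(d)\le C|d|$ on $\mathcal S$.

(b) *Case $\ell=2k$.* Here $\varepsilon=\tau^k$ and $\mathcal P_0=\mathcal B_m\kappa^{-1}$. It follows that $\mathcal I_j={\rm span}\{\mathcal B_i:i<m+j\}$. Since $m+j\le k$, these vectors have zero $\lambda$-part. So it suffices to prove
$$\mathcal N(B_i(0)a,0)\le C\tau^{m-i-1/2}\qquad(i<k,\ |a|=1). \tag{30}$$

We let the leader play $u=0$. Choose a smooth scalar function $\chi$ that vanishes on $[1,\infty)$, with $\chi^{(k-1-i)}(0)=1$ and with all its other derivatives of orders $0,\dots,k-1$ zero at $0$. Put
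$$\phi(t)=\tau^{k-1-i}\chi(t/\tau)a,\qquad z^\flat=\sum_{h=0}^{k-1}B_h\phi^{(k-1-h)}.$$
Then
$$z^\flat(0)=B_i(0)a,\qquad D_{\rm v}z^\flat=D_{\rm v}B_{k-1}\phi,\qquad \dot z^\flat=Az^\flat+B_{\rm v}\phi^{(k)}-B_k\phi.$$
The trajectory generated by $v=\phi^{(k)}$ from $B_i(0)a$ differs from $z^\flat$ by $O(\|\phi\|)$, uniformly in $t$. So this control achieves
$$\|z\|_{D_{\rm v}}+\varepsilon\|v\|\le C\delta,\qquad \delta:=\tau^{k-i-1/2}.$$

The optimal response obeys the same bound. For it, $\|\lambda\|_\infty\le C\delta$. Since $\mathcal B_i$ has no $\mathcal L$-component, $|\eta(0)|\le C\delta$. Since $u=0$ and $R_2\Pi=0$, we have $R_2\omega=0$, and (17) gives $\|\eta\|_\infty\le C\delta$. Also, $\|x_\nu\|=\tau^m\|v\|\le C\tau^{m-k}\delta$. Lemma 4(b) yields $\|x\|\le C\tau^{m-k}\delta$. As $\mathbf Q$ is regular, (30) follows.

*Case $\ell<2k$.* Now the leader removes the jump. By the triangle inequality, we may suppose that $\iota$ is nonzero at one endpoint only. Let $y$ be its $x$-coordinate. By (18), $|y|\le C\tau^{-j}|\iota|$.

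Suppose that the endpoint is $0$. Write (19) in the time $\xi=t/\tau\in[0,1]$, with zero state at $\xi=1$. At $\tau=0$ it reduces to $\eta=0$ and $x'=Fx+\mathbf e\beta(0)u$. This system is controllable by (H4). Hence there is an $\ell s$-dimensional space of controls in $C_c^\infty(0,1)$ on which $u\mapsto x(0)$ is bijective. For small $\tau$ this map remains bijective, with uniformly bounded inverse.

Extending by zero, we get a smooth solution of (7), supported in $[0,\tau]$, with
$$x(0)=y,\qquad |x|+|u|\le C|y|,\qquad |\eta|\le C\tau|y|.$$
At the endpoint $t_f$, the same construction gives a solution supported in $[t_f-\tau,t_f]$ with $x(t_f)=y$. In both cases,
$$\mathcal N(\partial X)\le C\tau^{1/2}|y|,\qquad \|q\|\le C\tau^{\nu+1/2}|y|,\qquad \partial X=\partial\iota+\partial(\mathcal L\eta).$$

By Lemma 5, $\partial(\mathcal L\eta)=d^\circ+(e,0)$, where
$$d^\circ=\partial(\mathcal L\eta^\circ)\in\mathcal W_0,\qquad |d^\circ|\le C\tau|y|,\qquad |e|\le C\tau^{\nu+1/2}|y|.$$
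Let $\varrho$ be the maximum of $\mathcal N$ on the unit ball of $\mathcal W_0$. Using (29) and $\tau^\nu\le\varepsilon$, we obtain
$$\mathcal N(\partial\iota)\le C(\tau^{1/2}+\tau\varrho)\tau^{-j}|\iota|.$$
For $j=0$, this inequality and the bound on $\mathcal S$ give $\varrho\le C+C\tau\varrho$. Hence $\varrho\le C$, and (b) follows. ∎

**Theorem 2.** *Assume (H1)–(H4). Then $V_0\subset\dots\subset V_p=\mathbb R^n$, and the following alternative holds.*

*(a) Let $z_0\in V_0$. The outer series of $X,u^*,v^*$ contain no negative powers of $\tau$. Their terms of order zero $(\bar X,\bar u,\bar v)$ solve the reduced problem, and $\bar u$ is the only optimal leader's control of that problem. Moreover,*
$$J_{\rm u}^*=\tfrac12\big(\|\bar z\|_{D_{\rm u}}^2+\|\bar u\|^2\big)+O(\tau),\qquad J_{\rm v}^*=\tfrac12\big(\|\bar z\|_{D_{\rm v}}^2+\|\bar u\|_{G_{\rm vu}}^2\big)+O(\tau). \tag{31}$$

*(b) Let $z_0\in V_j\setminus V_{j-1}$ with $1\le j\le p$. Then there is $\Gamma=\Gamma(z_0)>0$ such that*
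$$J_{\rm u}^*=\Gamma\,\varepsilon^{-\frac{2(2j-1)}{k+m+p}}\big(1+O(\tau)\big). \tag{32}$$

*For $z_0\in V_j$, $0\le j\le p$, the expansion of $u^*$ has no terms of order below $-j$, and that of $v^*$ has none below $-m-j$.*

*Proof.* The equality $V_p=\mathbb R^n$ is in Lemma 5. By (8) and Lemma 4, the optimal solution satisfies
$$\|u^*\|+\|\eta\|_\infty+\|x\|+\tau^{1/2}\|x\|_\infty\le C\big(|z_0|+\sqrt{J_{\rm u}^*}\big). \tag{33}$$
If $z_0\in V_j$, Lemma 6 gives $\sqrt{J_{\rm u}^*}\le C(1+\tau^{1/2-j})$. By (33) and O1, the expansions of $u^*,\eta,x$ have no terms of order below $-j$. Since $v^*=-\tau^{-m}x_\nu$, the last assertion of the theorem follows.

(b) Since $z_0\notin V_{j-1}$, the relations (28), (18) and (33) give
$$0<{\rm dist}\big((z_0,0),\mathcal W_{j-1}\big)\le C\tau^j\|x\|_\infty\le C\tau^{j-1/2}\big(|z_0|+\sqrt{J_{\rm u}^*}\big). \tag{34}$$
The distance does not depend on $\varepsilon$. Hence $\tau^{1-2j}/C\le J_{\rm u}^*\le C\tau^{1-2j}$. By Theorem 1, $J_{\rm u}^*$ has a Laurent expansion, and (32) follows.

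(a) The outer series solve (15)–(17) formally. Those of $\eta$, $\omega$ and $c$ have no negative powers, and those of $c$ also have no term of order zero. By (16), the outer series of $b_{m-2},\dots,b_0,v^*$ have no negative powers either. Thus $(\bar X,\bar u,\bar v)$ is a singular arc.

By (17) and (33), $\eta$ is bounded in $H^1$. It converges to $\bar\eta$ at interior points, and hence uniformly. Also, $c\to0$ uniformly. So the distance from $X(t)-\bar X(t)$ to $\mathcal I_0(t)$ tends to $0$ at both endpoints. This shows that $\bar X$ satisfies (27).

The vectors $D_{\rm u}z^*$ and $D_{\rm v}z^*$ depend only on $(\eta,c,b_{m-1})$. These variables and $u^*$ are uniformly bounded, and they differ from their outer terms of order zero by $O(\tau)$ in $L^1$. The same is true of $x_\nu=-\tau^mv^*$, whose outer term of order zero vanishes. Hence $\varepsilon^2\|v^*\|^2=\tau^{\nu-m}\|x_\nu\|^2=O(\tau)$, and (31) follows.

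By Lemma 6 with $j=0$, $\lim J_{\rm u}^*$ does not exceed the cost of any singular arc satisfying (27). So $(\bar X,\bar u,\bar v)$ is optimal. The feasible set is affine, the state cost is convex, and $\|u\|^2$ is strictly convex. Hence $\bar u$ is unique. ∎

**Remark 5.** In case (b), the inequalities (33) and (34) give $\|x\|\le C\tau^{1/2-j}$ and $\|x\|_\infty\ge\tau^{-j}/C$. So $x$ has a nonzero boundary function of order $-j$, and a layer of width $\tau$ is really present.

### 5.3 An $\varepsilon$-free suboptimal control of the leader

The case $m=k$ includes $k=1$ and needs neither rank condition.

**Corollary 1.** *Assume (H1), (H2) and $m=k$. Then $\tau=\varepsilon^{1/k}$, and (31) holds for every $z_0$. The bound in (25) improves to $C\tau^{2N+2}$. Moreover,*
$$\|u^*-\bar u\|_\infty\le C\varepsilon^{1/k},\qquad 0\le J_{\rm u}(\bar u,v^0[\bar u])-J_{\rm u}^*\le C\varepsilon^{2/k}.$$

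*Proof.* Here $p=0$, so $V_0=\mathbb R^n$. In the proof of (25), Lemma 4(a) and (8) now give $J_{\rm u}(h,v_h)\le C\|h\|^2$. It remains to show that $[u^*]_0=\bar u$.

By (9), $\dot\mu=A\mu+B_{\rm v}\tilde v$ and $\mu(0)=0$, where $\tilde v=\varepsilon^{-2}B_{\rm v}^T\lambda_{\rm u}+G_{\rm uv}v^*$. Thus $\mu$ is a trajectory of (1) with $u=0$. Joining to it a costate that vanishes at $t_f$, we get $\|\mu\|_{D_{\rm u}}\le C\|\mu\|_{D_{\rm v}}$ from Lemma 4(a). Integrating the derivative of $\mu^T\lambda_{\rm u}$ gives
$$\|\mu\|_{D_{\rm v}}^2+\varepsilon^2\|\tilde v\|^2=\langle D_{\rm u}z^*,\mu\rangle+\varepsilon^2\langle G_{\rm uv}v^*,\tilde v\rangle.$$
Since $J_{\rm u}^*$ is bounded, $\|\mu\|_{D_{\rm v}}\le C$. The equation for $\lambda_{\rm u}$ then shows that $u^*=-B_{\rm u}^T\lambda_{\rm u}$ is bounded in $H^1$. So the functions $u^*$ are equicontinuous, and their boundary functions of order zero vanish. ∎

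## 6 Examples

**Example 1 (all exponents occur).** Let $m,p\ge1$, $m+p\le k$ and $n=k$. Consider
$$\dot z_i=z_{i+1}+\delta_{ip}u\quad(i<k),\qquad \dot z_k=v,$$
where $\delta_{ip}$ is the Kronecker symbol. Let the follower's state cost be $z_1^2$ and the leader's be $z_{k-m+1}^2$. The indices of this game are $k,m,p$.

On a singular arc, $\lambda=0$, $z_1=\dots=z_p=0$ and $u=-z_{p+1}$. The other initial values are free. Also, $\mathcal P_i=\pm{\rm col}(e_{p-i},0)$ for $i<p$, where $e_i$ are the coordinate vectors. Hence $V_j$ consists of the vectors whose first $p-j$ coordinates vanish, and every exponent in (32) occurs.

For $k=3$, $m=p=1$ and $z_1(0)\ne0$, we get $J_{\rm u}^*\sim\Gamma\varepsilon^{-2/5}$. The layer has width $\varepsilon^{2/5}$, whereas the follower's own problem has the time scale $\varepsilon^{1/3}$.

**Example 2 (the leader avoids the growth).** In the last game, change the follower's state cost to $z_1^2+z_2^2$. Now $k=2$ and $m=p=1$. The singular arcs are
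$$z={\rm col}(\dot y,y,\dot y),\qquad \lambda={\rm col}(-y,0,0),\qquad u=\ddot y-y,\qquad v=\ddot y,$$
with $y$ an arbitrary smooth function. The conditions (27) read $y(0)=z_2(0)$, $\dot y(0)=z_1(0)$, $y(t_f)=0$. Hence $V_0=\mathbb R^3$, and
$$J_{\rm u}^*=\min_y\frac12\int_0^{t_f}\big[\dot y^2+(\ddot y-y)^2\big]dt+O(\varepsilon^{1/2})$$
under these three conditions. Since $\ddot y-y=u$ is of second order, they impose one linear constraint on $u$. The leader meets this constraint at finite cost, and so removes the follower's incentive to make $z_2$ jump.

**Example 3 (the rate in (31) is sharp).** Take the chain of $k$ integrators with $B_{\rm u}=0$, both state costs equal to $z_1^2$, $G_{\rm uv}=1$ and $z_0=e_1$. Then $m=k$ and $u^*=0$. Rescaling time gives
$$J_{\rm u}^*=J_{\rm v}^*=\frac\tau2\min_y\int_0^{t_f/\tau}\big[y^2+(y^{(k)})^2\big]d\xi,$$
where $y(0)=1$ and $y^{(i)}(0)=0$ for $0<i<k$. The minimum is positive, bounded and nondecreasing in the horizon. So both costs tend to $0$ at the exact rate $\tau$.

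## 7 Conclusions

We have studied the open-loop Stackelberg game with a cheap follower of any uniform order $k$. For smooth coefficients and under (H3), (H4), its solution has a complete expansion in $\varepsilon^{2/(k+m+p)}$. The leader's cost is bounded exactly on $V_0$, where it converges to the value of the reduced problem. Elsewhere it grows by the power law (32). These results cover all nontrivial time-invariant games of the form (1)–(3) with semi-definite weights and a scalar follower's control.

Three questions are not treated here: (a) follower's controls whose components have different orders; (b) loss of rank in (H2)–(H4); (c) feedback solutions.

## References

[1] V. Y. Glizer, V. Turetsky, Suboptimal open-loop solution of a Stackelberg linear-quadratic differential game with cheap control of a follower: analytical/numerical study. arXiv:2512.09476 (2025).

[2] V. Y. Glizer, V. Turetsky, One class of Stackelberg linear-quadratic differential games with cheap control of a leader: asymptotic analysis of an open-loop solution. Axioms 13 (2024).

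[3] V. Y. Glizer, V. Turetsky, Asymptotic solution of a cheap control game with slow and fast state variables. arXiv:2604.25236 (2026).

[4] V. Y. Glizer, O. Kelis, Singular Linear-Quadratic Zero-Sum Differential Games and $H_\infty$ Control Problems: Regularization Approach. Birkhäuser (2022).

[5] R. E. O'Malley, A. Jameson, Singular perturbations and singular arcs, Parts I and II. IEEE Trans. Automat. Control 20 (1975) and 22 (1977).

[6] P. Sannuti, H. S. Wason, Multiple time-scale decomposition in cheap control problems: singular control. IEEE Trans. Automat. Control 30 (1985).

[7] B. A. Francis, K. Glover, Bounded peaking in the optimal linear regulator with cheap control. IEEE Trans. Automat. Control 23 (1978).

[8] M. Guerra, A. Sarychev, Measuring singularity of generalized minimizers for control-affine problems. arXiv:0809.2363 (2008).

[9] A. Ilchmann, M. Mueller, Time-varying linear systems: relative degree and normal form. IEEE Trans. Automat. Control 52 (2007).

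[10] A. B. Vasil'eva, V. F. Butuzov, L. V. Kalachev, The Boundary Function Method for Singular Perturbation Problems. SIAM (1995).

[11] T. Başar, G. J. Olsder, Dynamic Noncooperative Game Theory, 2nd ed. SIAM (1999).

[12] M. Simaan, J. B. Cruz, On the Stackelberg strategy in nonzero-sum games. J. Optim. Theory Appl. 11 (1973).
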